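# SHARP ENTROPY BOUNDS AND KERNEL COMPARISONS FOR ONE-SIDED $L_1$ DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

A density estimator on the line is one sided if its value at $x$ uses only the observations on one side of $x$. For any class covered by $M$ balls of $L_1$ radius $\varepsilon$, we construct a one-sided estimator, not required to integrate to 1, with $L_1$ risk at most $2\varepsilon+(2\log M/n)^{1/2}+2n^{-1/2}$. As $M\to\infty$, uniformly in $n$ and $\varepsilon$, a finer form of this bound is asymptotic to the minimax risk of the hardest such class when all estimators are allowed. We also compare kernels at each individual density. If a symmetric nonnegative kernel has risk $r$, then a signed one-sided kernel has risk $O(r)$, and a nonnegative one has risk $O(r^{5/6})$ up to a logarithmic factor. The exponent $5/6$ is best possible.

*AMS subject classifications.* Primary 62G07; secondary 62C20.

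*Key words and phrases.* One-sided estimator, $L_1$ estimation, metric entropy, minimax risk, kernel estimator, nonasymptotic bound.

## 1. Introduction.

Let $X_1,\dots,X_n$ be i.i.d. with a density $f$ on $\mathbb R$, and let $\|\cdot\|$ denote the $L_1$ norm. Call a jointly measurable function of $x$ and the sample *one sided* if its value at $x$ depends on the sample only through the set $\{X_k:X_k<x\}$. The sample size is known, and the choice of side is immaterial by reflection. When $x$ is time, a one-sided estimator is one that can be reported as the events occur.

Datta (1992) used one-sided kernels to study the class $M_B$ of nonincreasing densities on $[0,1]$ bounded by $B$, and the class $V_B$ of densities on $[0,1]$ with total variation at most $B$. His Remarks 1 and 2 compare these kernels with symmetric ones, and the uniform bounds differ only by constants. We ask how much is lost in general by looking to one side only.

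For a class $\mathcal F$ of densities, put

$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|,\tag{1.1}$$

and let $R_n^+(\mathcal F)$ be the same infimum over one-sided estimators. Estimators need not integrate to 1. Let $N(\mathcal F,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, with arbitrary centers in $L_1$, that cover $\mathcal F$.

The basic general bound on (1.1) is due to Yatracos (1985). In the form given by Devroye and Lugosi (2001), Chapter 7, it says that $N(\mathcal F,\varepsilon)\le M$ implies

$$R_n(\mathcal F)\le 3\varepsilon+\big(8\log(2M^2)/n\big)^{1/2}.\tag{1.2}$$

Bousquet, Kane and Moran (2019) reduced the factor 3 to 2, which is optimal by Chan, Diakonikolas, Servedio and Sun (2014). Bousquet, Braverman, Efremenko, Kol and Moran (2021) obtained the factor 2 with a remainder of the right order up to logarithmic factors. Those estimators are densities, and they use the whole sample at every point. One-sided estimation is well understood for losses tied to the likelihood; see Guo, Shamai and Verdú (2005) and Atar and Weissman (2012). An $L_1$ cover, however, gives no control of likelihood ratios.

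Our main result is the asymptotically exact form of (1.2), together with the fact that a one-sided estimator attains it. Define

$$\phi(a)=\tfrac12\big[(1+a)\log(1+a)+(1-a)\log(1-a)\big],\qquad 0\le a\le1.$$

This function is convex and increasing, with $a^2/2\le\phi(a)\le a^2$ and $\phi(1)=\log2$. Put

$$a_{n,M}=\phi^{-1}\big(\min\{n^{-1}\log M,\ \log 2\}\big),\qquad \psi=\min\{1,\ 2\varepsilon+a_{n,M}\}.$$

Note that $a_{n,M}\le(2\log M/n)^{1/2}$. We prove in Section 2 that for all $n\ge1$, $M\ge2$ and $\varepsilon\ge0$,

$$\Big(1-\frac{4}{\log^{1/4}M}\Big)\psi\ \le\ \sup_{\mathcal F}R_n(\mathcal F)\ \le\ \sup_{\mathcal F}R_n^+(\mathcal F)\ \le\ \Big(1+\frac{2}{\log^{1/2}M}\Big)\psi,\tag{1.3}$$

where the suprema are over classes with $N(\mathcal F,\varepsilon)\le M$. We know of no earlier determination of this quantity, even for unrestricted estimators. It follows that every rate obtainable from (1.2) is attained by a one-sided estimator. An adaptive version is also given. A comparison of $R_n^+$ with $R_n$ for every single class is impossible; see Remark 1.

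Section 3 returns to kernels and makes the comparison at each $f$ and $n$, with no smoothness or tail condition. Every symmetric nonnegative kernel is matched, up to a universal constant, by an explicit signed one-sided kernel. If the one-sided kernel must be nonnegative, as in Datta (1992), the risk can rise from $r$ to $r^{5/6}$, and up to a logarithm it never rises further. Boundary kernels [Gasser and Müller (1979)] provide such comparisons under smoothness assumptions, through Taylor expansion.

The estimator behind (1.3) is a weighted median of the centers, whose weights are revised as $x$ increases. Choosing a forecast so that a family of bets cancels is the idea of Blackwell (1956) and of Vovk, Takemura and Shafer (2005). Multiplicative updates with individual rates appear in Gaillard, Stoltz and van Erven (2014). Throughout, $c$ and $C$ denote positive universal constants which may change from line to line.

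## 2. Bounds for classes of given entropy.

Write $\mu_n$ for the empirical measure and $\mu_n(s)=n^{-1}\sum_k s(X_k)$. A step function will be constant on each of finitely many bounded intervals $(u,v]$ and zero elsewhere. We begin with the construction, which involves no probability.

**LEMMA 1.** *Let $g_1,\dots,g_M$ be nonnegative step functions. Let $\sum_ie^{-L_i}\le1$, $0<\eta_i<1$, $\kappa>0$ and $\theta>0$. There are one-sided functions $\hat f\ge0$ and $s_1,\dots,s_M$, with $|s_i|\le1$, such that for every $i$ and every sample of distinct points,*

$$s_i\,(g_i-\hat f)=|g_i-\hat f|,\tag{2.1}$$

$$\sum_{k=1}^n\log\big(1+\eta_is_i(X_k)\big)-\kappa n\eta_i\int s_i\hat f\ \le\ L_i+\theta.\tag{2.2}$$

**PROOF.** Suppose that all $g_i$ are bounded by $G$ and vanish outside $(-T,T]$. Outside this interval put $\hat f=s_i=0$. Take a finite grid in $[-T,T]$ of mesh at most $h$, containing $\pm T$ and all jumps of the $g_i$. Add to it the observations in $(-T,T]$. Call the resulting points $t_0<t_1<\cdots$, and put $I_j=(t_{j-1},t_j]$.

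Start with weights $w_i=e^{-L_i}$ and treat $I_1,I_2,\dots$ in turn. On $I_j$ every $g_i$ is constant. Let $\hat f$ there be the smallest median of these constants under the weights $\eta_iw_i$. Put $s_i=1$ if $g_i>\hat f$ and $s_i=-1$ if $g_i<\hat f$. Give the indices with $g_i=\hat f$ the common value of $s_i$ for which

$$\sum_i\eta_iw_is_i=0.\tag{2.3}$$

This value lies in $[-1,1]$ by the definition of a median. Clearly (2.1) holds.

Let $N_j=1$ if $t_j$ is an observation and $N_j=0$ otherwise, and let $z_j=\kappa n\int_{I_j}\hat f$. Before passing to $I_{j+1}$, multiply $w_i$ by

$$1+\eta_is_i(t_j)(N_j-z_j).$$

For small $h$ we have $0\le z_j\le\kappa nGh\le1/2$, so the weights stay positive. The values at $x$ are determined at the last grid point or observation strictly before $x$. Hence all the functions are one sided.

By (2.3), the sum of the weights never changes. Each final weight is therefore at most 1, that is,

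$$\sum_j\log\big(1+\eta_is_i(t_j)(N_j-z_j)\big)\le L_i.\tag{2.4}$$

For $|y|\le\eta_i$ and $0\le z\le1/2$,

$$\log(1-yz)\ge-yz-z^2,\qquad \log(1+y-yz)\ge\log(1+y)-yz-\frac{2z}{1-\eta_i}.$$

Use the first inequality in (2.4) when $N_j=0$ and the second when $N_j=1$. This gives (2.2) with $\theta$ replaced by

$$\kappa nGh\Big(2\kappa nGT+\frac{2n}{1-\eta_i}\Big).$$

A sufficiently small $h$, not depending on the sample, makes this at most $\theta$ for all $i$. $\square$

The functions $s_i$ depend on the data in a complicated way. The next lemma shows that one-sidedness alone keeps their empirical means nearly unbiased.

**LEMMA 2.** *If $s$ is one sided and $|s|\le1$, then for every density $f$,*

$$\Big|E\int sf-E\mu_n(s)\Big|\le\frac{\pi}{2\sqrt n}.$$

**PROOF.** For $m\in\{n-1,n\}$, let $e_m(x)$ be the mean of $s(x)$ when it is computed from those of $X_1,\dots,X_m$ that are less than $x$. Then $E\int sf=\int e_nf$. Conditioning on $X_n$ gives $E\mu_n(s)=Es(X_n)=\int e_{n-1}f$.

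Fix $x$ with $p=\int_{-\infty}^xf<1$, and let $b_m$ be the binomial $(m,p)$ mass function. Given their number, the observations below $x$ have the same law for both values of $m$. Also $b_{n-1}(j)=b_n(j)(n-j)/(n(1-p))$. Consequently

$$|e_n(x)-e_{n-1}(x)|\le\sum_jb_n(j)\frac{|j-np|}{n(1-p)}\le\Big(\frac{p}{n(1-p)}\Big)^{1/2}.$$

Integrate against $f$ and use $\int_0^1(p/(1-p))^{1/2}dp=\pi/2$. $\square$

**THEOREM 1.** *For any $g_1,\dots,g_M\in L_1$ and any $n$, there is a nonnegative one-sided estimator $\hat f$ such that for every density $f$,*

$$E\|\hat f-f\|\le2\min_i\|f-g_i\|+a_{n,M}+\frac2{\sqrt n}.$$

**PROOF.** Write $a=a_{n,M}$. If $M=1$ take $\hat f=\max(g_1,0)$, and if $a=1$ take $\hat f=0$. So let $0<a<1$.

Replacing $g_i$ by its positive part does not increase $\|f-g_i\|$. Since $\pi/2<2$, it suffices by approximation to treat nonnegative step functions and obtain a last term arbitrarily close to $\pi/(2\sqrt n)$.

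For the estimator of Lemma 1, (2.1) gives

$$\|\hat f-f\|\le\|f-g_i\|+\int s_i(g_i-\hat f)\le2\|f-g_i\|+\int s_i(f-\hat f).$$

Put $\Delta_i=\mu_n(s_i)-\int s_i\hat f$. By Lemma 2,

$$E\|\hat f-f\|\le2\|f-g_i\|+E\Delta_i+\frac{\pi}{2\sqrt n}.\tag{2.5}$$

Define $\lambda$ by $\tanh\lambda=a$, and choose $L_i=\log M$, $\eta_i=a$ and $\kappa=\lambda/a$. For $|s|\le1$,

$$\log(1+as)\ge\lambda s-\log\cosh\lambda,$$

because the left side is concave and equality holds at $s=\pm1$. Moreover $n^{-1}\log M=\phi(a)=a\lambda-\log\cosh\lambda$. Thus (2.2) yields

$$n\lambda\Delta_i\le\log M+n\log\cosh\lambda+\theta=n\lambda a+\theta.$$

Insert this in (2.5) and take $\theta$ small. $\square$

We next show that access to the whole sample cannot improve this bound appreciably. The proof combines the strong converse argument of Wolfowitz (1957) with undetectable perturbations, a device also used in the earlier lower bounds for the factor 2.

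**THEOREM 2.** *For all $n\ge1$, $M\ge2$ and $\varepsilon\ge0$, there is a class $\mathcal F$ of densities on $[0,1]$ with $N(\mathcal F,\varepsilon)\le M$ and*

$$R_n(\mathcal F)\ge\big(1-4\log^{-1/4}M\big)\,\psi.$$

**PROOF.** Put $L=\log M$ and $\gamma=L^{-1/4}$. We may assume $\gamma<1/4$. Let $a=(1-\gamma)a_{n,M}$ and $\varepsilon'=\min\{\varepsilon,(1-a)/2\}$, so that

$$(1-\gamma)\psi\le a+2\varepsilon'\le1.\tag{2.6}$$

Let $\sigma_1,\dots,\sigma_M$ be the first $M$ Rademacher functions on $[0,1]$. They are orthonormal, have mean zero, and equal $1$ or $-1$ on each dyadic interval of length $2^{-M}$.

Consider first an auxiliary model, with probability $P'$ and expectation $E'$. An index $I$ is uniform on $\{1,\dots,M\}$, and given $I$ the observations have density $1+a\sigma_I$. The posterior probabilities of $I$ are

$$p_i=\frac{Z_i}{\sum_jZ_j},\qquad Z_i=\prod_k\big(1+a\sigma_i(X_k)\big).$$

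The variable $\log Z_I$ has mean $n\phi(a)\le(1-\gamma)L$, by convexity. With $\tanh\lambda=a$, its variance is $n\lambda^2/\cosh^2\lambda\le na^2\le2L$. Put $\tau=e^{(1-\gamma/2)L}$. Chebyshev's inequality gives $P'(Z_I>\tau)\le8/(\gamma^2L)=8\gamma^2$. Also

$$E'\big[p_I1_{\{Z_I\le\tau\}}\big]=\frac1M\sum_i\int_{[0,1]^n}p_iZ_i1_{\{Z_i\le\tau\}}\le\frac\tau M\le\frac2{\gamma L}\le\gamma^2.$$

Hence $E'\sum_ip_i^2=E'p_I\le9\gamma^2$. By orthonormality, the function $m=\sum_ip_i\sigma_i$ satisfies

$$E'\int_0^1|m|\le3\gamma.\tag{2.7}$$

Now put $b=1-a-2\varepsilon'\ge0$. Let $g_i$ equal $1+a$ where $\sigma_i=1$ and $b$ where $\sigma_i=-1$. Let $\mathcal F$ consist of all densities on $[0,1]$ within $\varepsilon'$ of some $g_i$.

We define a prior on $\mathcal F$. Take a multiple $J$ of $2^M$. Divide $[0,1]$ into $J$ equal cells and each cell into $J$ equal parts. Choose one part uniformly in each cell, independently across cells and independently of the uniform index $I$. Let $H$ equal $J$ on the chosen parts and 0 elsewhere, and set

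$$f=g_I+2\varepsilon'H1_{\{\sigma_I=-1\}}.$$

This is a density, and $\|f-g_I\|=\varepsilon'$.

Let $D$ be the event that the observations fall in distinct cells. Averaging $f(x)$ over the choice made in the cell of $x$ gives $1+a\sigma_I(x)$. Therefore, on $D$, the joint density of $I$ and the sample is that of the auxiliary model. Given these variables, the choices in unvisited cells remain uniform. Also $P'(D^c)\le n^2/J$.

Fix a sample in $D$ and a point $x$ in an unvisited cell, and put $q_\pm=(1\pm m(x))/2$. Under the posterior, $f(x)$ takes the values

$$1+a,\qquad b,\qquad b+2\varepsilon'J$$

with probabilities $q_+$, $q_-(1-1/J)$ and $q_-/J$. This law has a median $y\in[b,1+a]$, and a median minimizes mean absolute error. Since $y-b\le2$, the posterior mean error of any estimator at $x$ is at least

$$q_+(1+a-y)+q_-(y-b)+2\varepsilon'q_--\frac4J\ \ge\ (a+2\varepsilon')\big(1-|m(x)|\big)-\frac4J.$$

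The visited cells have total length $n/J$. Integrating over the other cells and over $D$, and using (2.7), we get

$$R_n(\mathcal F)\ge(a+2\varepsilon')(1-3\gamma)-\frac{n^2+n+4}{J}.$$

Let $J\to\infty$ and apply (2.6). $\square$

**COROLLARY 1.** *The inequalities* (1.3) *hold. In particular, both suprema in* (1.3) *equal $(1+o(1))\psi$ as $M\to\infty$, uniformly in $n$ and $\varepsilon$.*

**PROOF.** Only the last inequality remains. If $\psi=1$, use the estimator 0. Otherwise $n^{-1}\log M=\phi(a_{n,M})\le\psi^2$. The last term in Theorem 1 is then at most $2\psi/\log^{1/2}M$. $\square$

The same leading constants hold when the centers carry unequal weights. This gives a one-sided $L_1$ counterpart of the resolvability bound of Barron and Cover (1991).

**THEOREM 3.** *Let $g_1,g_2,\ldots\in L_1$, and let $L_i>0$ satisfy $\sum_ie^{-L_i}\le1$. For each $n$ there is a nonnegative one-sided estimator such that for every density $f$,*

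$$E\|\hat f-f\|\le\inf_i\Big\{2\|f-g_i\|+\Big(\frac{2L_i}n\Big)^{1/2}+\frac{L_i}n\Big\}+\frac2{\sqrt n}.$$

**PROOF.** The expression in braces for $i=1$ is bounded uniformly in $f$. Delete the indices for which $L_i/n$ exceeds this bound. Finitely many remain, and as before we may take them to be nonnegative step functions.

Apply Lemma 1 with $\kappa=1$ and $\eta_i=u_i/(1+u_i)$, where $u_i=(2L_i/n)^{1/2}$. For $|s|\le1$ we have $\log(1+\eta s)\ge\eta s-\eta^2/(2(1-\eta))$. Hence (2.2) gives

$$\Delta_i\le\frac{L_i+\theta}{n\eta_i}+\frac{\eta_i}{2(1-\eta_i)}=u_i+\frac{L_i}n+\frac\theta{n\eta_i}.$$

Now use (2.5) with $\theta$ small. $\square$

As an illustration we treat both classes of Datta (1992) at once.

**COROLLARY 2.** *There is a one-sided estimator, not depending on $B$, whose risk is at most $C((1+B)/n)^{1/3}$ on every $V_B$ and at most $C(\log(1+B)/n)^{1/3}$ on every $M_B$.*

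**PROOF.** The monotone functions from $[0,1]$ to $[0,1]$ satisfy $\log N\le C/\varepsilon$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. By the Jordan decomposition, $\log N(V_B,\varepsilon)\le C(1+B)/\varepsilon$.

Let $S=\log(1+B)$. The substitution $y=\log(1+Bx)/S$ preserves $L_1$ distances between densities. It turns $f\in M_B$ into $(S/B)(1+Bx)f(x)$, whose total variation is at most $3S$. Thus $\mathcal F_k=V_{2^k}\cup M_{\exp(2^k)}$ satisfies $\log N(\mathcal F_k,\varepsilon)\le C2^k/\varepsilon$.

In Theorem 3 use the function 0, with $L=2$, and for $j,k\ge1$ the centers of a minimal cover of $\mathcal F_k$ at radius $2^{-j}$, with

$$L=\log N(\mathcal F_k,2^{-j})+2\log(2jk)\le C2^{j+k}.$$

For $f\in\mathcal F_k$ and $2^k\le n$, take $2^{-j}$ of order $(2^k/n)^{1/3}$. For $2^k>n$, use the center 0. In both cases the risk is at most $C(2^k/n)^{1/3}$. $\square$

These are the minimax orders identified by Datta (1992) and Birgé (1987), respectively. Two remarks clarify the scope of the results.

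**REMARK 1.** For a particular class, $R_n^+$ can be far larger than $R_n$. Represent the nodes on levels $1,\dots,d$ of a binary tree by consecutive unit intervals, level after level. Let $\mathcal F$ consist of the uniform densities on paths from level 1 to level $d$. The deepest observation reveals the path down to its level, so $R_n(\mathcal F)\le1/(n+1)$.

Now choose the path at random. With probability at least $1-n/d$, a given level contains no observation. A one-sided estimate on that level is then independent of the turn taken there, and its mean error on the level is at least $1/d$. Hence $R_n^+(\mathcal F)\ge1-n/d$.

**REMARK 2.** If one-sidedness is not needed, the risk bounds of Theorems 1 and 3 carry over to $\mathbb R^d$ by a measure-preserving isomorphism with $\mathbb R$. One may then also normalize $\hat f$ to be a density, which at most doubles its error.

## 3. Bounds for kernels at individual densities.

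We absorb the bandwidth into the kernel, so that the kernel estimator is $K*\mu_n$. Fix $f$ and $n$. For $K\in L_1$, define

$$r(K)=E\|K*\mu_n-f\|,\qquad b(K)=\|K*f-f\|,\qquad V(K)=E\|K*\mu_n-K*f\|,$$

$$W(K)=\frac1nE\int\Big(\sum_kK^2(x-X_k)\Big)^{1/2}dx.$$

Jensen's inequality and the triangle inequality give $b\le r\le b+V$ and $V\le2r$. For signed measures $\|\cdot\|$ is the total variation norm, and $\delta$ is the unit mass at 0. Note that $V(K*\nu)\le\|\nu\|V(K)$.

The first lemma controls the variation term. The bound $r(K)\ge cn^{-1/2}$ is due to Devroye (1989); we include a proof.

**LEMMA 3.** *For $K\in L_1$, $V(K)\le2W(K)$. If $K$ is a density, then $r(K)\ge cn^{-1/2}$ and $W(K)\le Cr(K)$.*

**PROOF.** The first assertion follows at each $x$ by symmetrization with random signs and the Cauchy–Schwarz inequality.

Let $K$ be a density, and denote Fourier transforms by a tilde. By continuity and the Riemann–Lebesgue lemma, $|\tilde f(\omega)|=1/2$ for some $\omega$. The variable $|\tilde\mu_n(\omega)-\tilde f(\omega)|$ has second moment $3/(4n)$ and fourth moment at most $C/n^2$. By Hölder's inequality its mean is at least $cn^{-1/2}$. Thus

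$$V(K)\ge c|\tilde K(\omega)|n^{-1/2},\qquad b(K)\ge|1-\tilde K(\omega)|/2,$$

and so $r(K)\ge cn^{-1/2}$.

Finally, let $\xi_k$ be independent random signs. Khintchine's inequality, followed by centering and desymmetrization, gives

$$W(K)\le\frac CnE\Big\|\sum_k\xi_kK(\cdot-X_k)\Big\|\le C\big(2V(K)+n^{-1/2}\big)\le Cr(K).\qquad\square$$

The next lemma takes the place of a Taylor expansion. For a density $K$, let $S_t=e^{-t}\sum_{j\ge0}t^jK^{*j}/j!$. Write $|\cdot|_2$ for the norm in $L_2(K)$ or $L_2(K\otimes K)$. Parts (ii) and (iii) are smoothing estimates of the kind familiar from compound Poisson approximation.

**LEMMA 4.** *Let $K$ be a density and $t,T>0$.*

(i) *For every finite signed measure $\nu$,*

$$\|\nu*f\|\le\|\nu*S_T\|+b(K)\int_0^T\|\nu*S_t\|\,dt.$$

(ii) *If $u$ is bounded and $\bar u=\int uK$, then $\|(uK-\bar u\delta)*S_t\|\le|u|_2\,t^{-1/2}$.*

(iii) *Let $v(y,y')$ be bounded and have $K$-integral zero in each variable separately. Let $\Gamma$ be the image of $v(y,y')K(y)K(y')\,dy\,dy'$ under addition. Then $\|\Gamma*S_t\|\le|v|_2\min\{1,\sqrt2/t\}$.*

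**PROOF.** Since $dS_t/dt=S_t*(K-\delta)$, we have

$$f=S_T*f+\int_0^TS_t*(f-K*f)\,dt.$$

This proves (i).

Let $Y_1,Y_2,\dots$ be i.i.d. with density $K$, and let $N$ be an independent Poisson variable with mean $t$. Then $Y=Y_1+\dots+Y_N$ has law $S_t$. For bounded $\chi$, conditioning on $N$ gives

$$E\Big[\chi(Y)\sum_{j\le N}u(Y_j)\Big]=t\int\chi\,d\big((uK)*S_t\big),$$

$$E\Big[\chi(Y)\sum_{j\ne k\le N}v(Y_j,Y_k)\Big]=t^2\int\chi\,d(\Gamma*S_t).$$

The first sum has mean $t\bar u$ and variance $t|u|_2^2$. The second has second moment at most $2E[N(N-1)]\,|v|_2^2=2t^2|v|_2^2$, because terms with different unordered pairs of indices are orthogonal. Take the supremum over $|\chi|\le1$. Together with $\|\Gamma\|\le|v|_2$, this proves (ii) and (iii). $\square$

For symmetric $K$, the density $P$ in the next theorem is, up to reflection, the half kernel of Datta (1992). The correction applied to it is an iterate of twicing [Stuetzle and Mittal (1979)].

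**THEOREM 4.** *Let $K$ be a density with $p=\int_0^\infty K>0$. Put $P=p^{-1}K1_{(0,\infty)}$ and*

$$K^\sharp=3P-3P*P+P*P*P.$$

*Then $K^\sharp$ vanishes on $(-\infty,0]$ and integrates to 1, and for every density $f$ and every $n$,*

$$b(K^\sharp)\le\frac{18}p\,b(K),\qquad r(K^\sharp)\le\frac Cp\,r(K).$$

*In particular, $r(K^\sharp)\le Cr(K)$ for every symmetric density $K$.*

**PROOF.** Let $\nu=\delta-K^\sharp=(\delta-P)^{*3}$. Lemma 4(ii), with $u=p^{-1}1_{(0,\infty)}$, gives $\|(\delta-P)*S_t\|\le(pt)^{-1/2}$. Since $S_t=S_{t/3}^{*3}$,

$$\|\nu*S_t\|\le\min\big\{8,\ (3/(pt))^{3/2}\big\}.$$

The right side tends to 0, and its integral over $(0,\infty)$ is $18/p$. The bias bound follows from Lemma 4(i) as $T\to\infty$.

Next, $K^\sharp=P*(3\delta-3P+P*P)$ and $0\le P\le K/p$. Hence

$$V(K^\sharp)\le7V(P)\le14W(P)\le14W(K)/p.$$

Lemma 3 completes the proof. $\square$

When negative values are forbidden, the loss is a definite power.

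**THEOREM 5.** *Let $K$ be a symmetric density, let $f$ and $n$ be arbitrary, and put $r=r(K)$. There is a density $P$ vanishing on $(-\infty,0]$, depending only on $K$ and $r$, such that*

$$r(P)\le Cr^{5/6}\log^{2/3}(2e/r).$$

*The exponent $5/6$ cannot be increased.*

**PROOF.** Fix an integer $m\ge2$. For $0\le j\le m$ put

$$d_j=\min(j,m+1-j),\qquad Z=\sum_{j=1}^md_j^2\ge\frac{m^3}{12},\qquad p_j=\frac{d_j^2}Z.$$

Partition the line into consecutive intervals $A_1<\dots<A_m$ with $\int_{A_j}K=p_j$. Put $q_0=q_m=0$, and $q_j=p_j/(1-p_m)$ for $1\le j<m$. Define

$$w(y,y')=\sum_{j=1}^{m-1}\frac{q_j}{p_jp_{j+1}}\,1_{A_{j+1}}(y)\,1_{A_j}(-y').$$

As $K$ is symmetric, $w(y,y')K(y)K(y')$ is a probability density. It is carried by $\{y+y'>0\}$. Let $P$ be the density of $y+y'$ under it.

To bound the bias, decompose

$$w=1+\alpha(y)+\beta(y')+v(y,y'),$$

where $\alpha=q_{j-1}/p_j-1$ on $A_j$ and $\beta=q_j/p_j-1$ on $-A_j$. Here $1+\alpha$ and $1+\beta$ are the two marginal $K$-integrals of $w$. Thus $\bar\alpha=\bar\beta=0$, the four terms are orthogonal, and $v$ is as in Lemma 4(iii).

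We have $|q_j-p_j|\le1/Z$ and $|p_{j-1}-p_j|\le3d_j/Z$. Also $q_j\le2p_j\le8p_{j+1}$ for $1\le j<m$. Consequently

$$|\alpha|_2^2\le\frac{16m}Z\le\frac C{m^2},\qquad|\beta|_2^2\le\frac mZ\le\frac C{m^2},\qquad|v|_2^2\le|w|_2^2=\sum_{j=1}^{m-1}\frac{q_j^2}{p_jp_{j+1}}\le16m.$$

Now

$$P-\delta=(K*K-\delta)+(\alpha K)*K+(\beta K)*K+\Gamma.$$

The first term contributes at most $2r$ to the bias. For the others apply Lemma 4 with $T=2/r\ge1$, recalling that $b(K)\le r$. With $\ell=\log(2e/r)$, we obtain

$$b(P)\le C\big(\sqrt r/m+\sqrt m\,r\ell\big).\tag{3.1}$$

For the variation, put $K_j=K1_{A_j}$. The density $P$ is the sum over $j$ of $(q_j/p_{j+1})K_{j+1}$ convolved with a probability density. Since $\sum_jK_j^2=K^2$, the Cauchy–Schwarz inequality and Lemma 3 give

$$V(P)\le8\sum_jV(K_j)\le16\sum_jW(K_j)\le16\sqrt m\,W(K)\le C\sqrt m\,r.\tag{3.2}$$

Take $m=\lceil2(\sqrt r\,\ell)^{-2/3}\rceil$, which is at least 2 because $\sqrt r\,\ell<2$. Adding (3.1) and (3.2) proves the upper bound.

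For sharpness, let $f$ be standard normal, with distribution function $\Phi$. A normal kernel of bandwidth $n^{-1/5}$ has risk $O(n^{-2/5})$ [Devroye and Györfi (1985), Chapter 5]. It therefore suffices to show that every density $P$ on $(0,\infty)$ has $r(P)\ge cn^{-1/3}$.

If $Y$ has density $P$, then

$$r(P)\ge b(P)\ge\Phi(0)-E\Phi(-Y)\ge\tfrac13E\min(Y,1).$$

Put $h=6r(P)$. We may assume $h\le1$. Markov's inequality gives $\int_0^hP\ge1/2$, and Lemma 3 gives $nh\ge c$.

Take $\lfloor1/h\rfloor$ disjoint intervals $I\subset[0,2]$ of length $2h$, and let $N_I$ count the observations in the left half of $I$. By Minkowski's inequality,

$$\int_I\Big(\sum_kP^2(x-X_k)\Big)^{1/2}dx\ge\Big(\sum_k\Big(\int_IP(x-X_k)\,dx\Big)^2\Big)^{1/2}\ge\tfrac12N_I^{1/2}.$$

Each $N_I$ is binomial with mean at least $cnh$. By Hölder's inequality,

$$EN_I^{1/2}\ge(EN_I)^{3/2}(EN_I^2)^{-1/2}\ge c(nh)^{1/2}.$$

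Summing over $I$ and using Lemma 3, we find $r(P)\ge cW(P)\ge c(nh)^{-1/2}$. Since $h=6r(P)$, this gives $r(P)\ge cn^{-1/3}$. $\square$

**REMARK 3.** Theorem 5 says that the familiar passage from $n^{-2/5}$ to $n^{-1/3}$ at a smooth density is, in its exponent, the largest loss possible at any density. Theorem 4 shows that this loss disappears once the one-sided kernel may be signed. We have not determined whether the logarithm in Theorem 5 is needed, and neither theorem covers a signed kernel $K$.

## REFERENCES

ATAR, R. and WEISSMAN, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inform. Theory* **58** 1302–1318.

BARRON, A. R. and COVER, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

BIRGÉ, L. (1987). Estimating a density under order restrictions: Nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

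BLACKWELL, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** 1–8.

BOUSQUET, O., BRAVERMAN, M., EFREMENKO, K., KOL, G. and MORAN, S. (2021). Statistically near-optimal hypothesis selection. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*.

BOUSQUET, O., KANE, D. and MORAN, S. (2019). The optimal approximation factor in density estimation. In *Proc. 32nd Conference on Learning Theory*.

CHAN, S.-O., DIAKONIKOLAS, I., SERVEDIO, R. A. and SUN, X. (2014). Near-optimal density estimation in near-linear time using variable-width histograms. In *Advances in Neural Information Processing Systems* **27**.

DATTA, S. (1992). Some nonasymptotic bounds for $L_1$ density estimation using kernels. *Ann. Statist.* **20** 1658–1667.

DEVROYE, L. (1989). A universal lower bound for the kernel estimate. *Statist. Probab. Lett.* **8** 419–423.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

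DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

GAILLARD, P., STOLTZ, G. and VAN ERVEN, T. (2014). A second-order bound with excess losses. In *Proc. 27th Conference on Learning Theory*.

GASSER, T. and MÜLLER, H.-G. (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation. Lecture Notes in Math.* **757**. Springer, Berlin.

GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

STUETZLE, W. and MITTAL, Y. (1979). Some comments on the asymptotic behavior of robust smoothers. In *Smoothing Techniques for Curve Estimation. Lecture Notes in Math.* **757**. Springer, Berlin.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

VOVK, V., TAKEMURA, A. and SHAFER, G. (2005). Defensive forecasting. In *Proc. 10th International Workshop on Artificial Intelligence and Statistics*.

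WOLFOWITZ, J. (1957). The coding of messages subject to chance errors. *Illinois J. Math.* **1** 591–606.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
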